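\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Exact rates for inequality and welfare indices]{Convex functions in dimension four and the exact rate of estimation of Lipschitz inequality and welfare indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A sample of $n$ independent households, each described by $d$ attributes in $[0,1]$, is observed at two dates. We consider all the indices that obey the transfer principle, in the sense of the convex order, and are $1$-Lipschitz for the Kantorovich distance. For every distribution, the empirical variations of these indices have a simultaneous error of order at most $n^{-1/2}$ for $d\le3$, $\sqrt{(\log n)/n}$ for $d=4$, and $n^{-2/d}$ for $d\ge5$. For each $d$ we construct one such index for which no estimator has a smaller order of worst-case error, at any sample size. The main step is to find the exact worst-case order of the empirical process indexed by the convex Lipschitz functions on the four-dimensional cube, where the entropy method gives only $(\log n)/\sqrt n$. We obtain it from a decomposition of convex functions along a parabolic Monge--Amp\`ere flow.
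\end{abstract}

\maketitle

\section{Introduction and motivation}\label{sec1}

This paper determines how accurately a survey can measure the variation of an inequality, poverty or welfare index, when the index is only known to satisfy two axioms. We first recall the earlier work on indices. We then explain the question on empirical processes to which it leads.

Asymptotic theory for indices is usually built one formula at a time; see Davidson \cite{davidson} for the Gini index and Barrett and Donald \cite{bd} for its generalizations. Mergane and Lo \cite{ml} proposed to represent different indices in one Gaussian field. Mergane, Lo and Kpanzou \cite{mlk} did so for the Gini index of bounded incomes and a general poverty index. They derived the joint law of the two variations between two dates, in order to judge whether growth is fair, and they announced a study of all the available inequality measures. We ask how far a common treatment can go if the indices are described by axioms.

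The question is most delicate when well-being has several attributes, as in Kolm \cite{kolm}; see \cite{fhpr,hm} for recent indices of this kind. Let $S=[0,1]^d$. For probability measures $P,Q$ on $S$, write $P\preceq Q$ if $Pf\le Qf$ for every continuous convex $f$. Let $W_1$ be the Kantorovich distance for the Euclidean norm. An index $J$ is called \emph{admissible} if, for all $P$ and $Q$,
\begin{itemize}
\item[(T)] $P\preceq Q$ implies $J(P)\le J(Q)$;
\item[(L)] $|J(P)-J(Q)|\le W_1(P,Q)$.
\end{itemize}
Axiom (T) is the transfer principle: averaging the bundles of households does not increase the index. (For a welfare index, change the sign.) Axiom (L) bounds the weight of each household. Examples are Gini's half mean difference $\frac12\E|X-X'|$ and the additive poverty indices with a convex $1$-Lipschitz deprivation function. For $d=1$ and a mean bounded away from zero, the Gini index agrees with a multiple of an admissible index. The headcount ratio is not admissible.

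For $n\ge2$, set
\begin{equation}\label{rate}
r_n=\begin{cases} n^{-1/2}, & d\le 3,\\ \sqrt{(\log n)/n}, & d=4,\\ n^{-2/d}, & d\ge5.\end{cases}
\end{equation}
Theorem \ref{thupper} says that the empirical variations of all admissible indices are simultaneously accurate to order $r_n$. Theorem \ref{thlower} gives one admissible index, independent of $n$, whose variation no estimator can recover at a better worst-case rate. The two axioms therefore guarantee estimation at the rate $n^{-1/2}$ exactly up to three attributes.

Both results rest on Theorem \ref{thfield}, on the empirical process indexed by the convex Lipschitz functions. For $d\ne4$ its order follows from Bronshtein's entropy bound \cite{bronshtein}. For $d=4$ the entropy integral diverges logarithmically and gives $(\log n)/\sqrt n$. This is the bound used in convex regression \cite{bgs} and in optimal transport \cite{chizat}, and we know of no better one. At such a critical point the entropy does not determine the answer. In the plane, the matching theorems of Ajtai, Koml\'os and Tusn\'ady \cite{akt} and of Leighton and Shor \cite{ls} have the powers $1/2$ and $3/4$ of the logarithm; see \cite{talagrand}. We prove that for convex functions the power is $1/2$, with an upper bound valid for every distribution on the cube. The recent work of Feng and Mordant \cite{fm} in dimension four concerns a different quantity, the fluctuations of the quadratic matching cost.

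The difficulty is that the Hessian of a convex function is only a measure, and its natural cells are ellipsoids of arbitrary shape which depend on the function. We smooth the function by the flow $\partial_tu=\log\det D^2u$, which respects this affine structure. A monotone quantity of the flow then gives a square-summable bound on the amplitudes at the different scales. We use Cao's existence theorem \cite{cao} and Calabi's computation \cite{calabi}, whose parabolic form appears in \cite{hw}. The monotone quantity is analogous to the affine surface area along the affine normal flow \cite{andrews}. The cells are Dikin ellipsoids \cite{nn}, and they play the role of the cap coverings of \cite{bl}.

Lower bounds for a worst functional were proved by Nemirovski \cite{nemirovski} and by Koltchinskii and Zhilova \cite{kz} in Euclidean Gaussian models. For some particular distances between distributions, bounds that are sharp up to logarithms are in \cite{liang,nwr}. A logarithmic loss would hide the case $d=4$, so we use a different argument. It combines majorizing measures with the idea of soft covering \cite{wyner} and the second moment method for percolation on trees \cite{lyons}.

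The notation is completed below. Section \ref{sec2} treats the empirical process, and Section \ref{sec3} the variation of an index between two dates. Section \ref{sec4} applies the results to the mutual influence of two indices. Section \ref{sec5} contains final comments.

\subsection{Notations and Probability Space}

The positive constants $c,C$ depend only on $d$ and may change from line to line. The closed Euclidean ball of radius $\rho$ about $0$ is $B_\rho$, and $|A|$ is the Lebesgue measure of a set $A$.

\medskip\noindent\textbf{One date.} Let $\F$ be the class of convex $1$-Lipschitz functions on $S$ that vanish at $0$. For a signed measure $\nu$, put $\|\nu\|_\F=\sup_{f\in\F}|\nu f|$. The empirical measure of $n$ independent observations from $P$ is $P_n$. The variables $g_i$ are independent standard normal, and the $\eps_i$ are independent uniform signs.

We use Bronshtein's theorem in the following form. A class of convex functions on a fixed cube of $\R^d$, with fixed bounds on their values and Lipschitz constants, has for $0<\delta\le1$ a uniform $\delta$-net of log-cardinality at most $C\delta^{-d/2}$. For symmetrization and Dudley's entropy bound we refer to \cite{vw}.

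\medskip\noindent\textbf{Two dates.} We observe $n$ independent copies of a couple $(X^{(1)},X^{(2)})$ with an arbitrary law $H$ on $S\times S$. Its margins are $P^{(1)},P^{(2)}$, and the empirical margins are $P_n^{(1)},P_n^{(2)}$. We write
\[
\Delta J=J(P^{(2)})-J(P^{(1)}),\qquad \Delta J_n=J(P_n^{(2)})-J(P_n^{(1)}).
\]

\section{The asymptotic behavior of the empirical process}\label{sec2}

In the first two subsections $d=4$.

\subsection{A flow of convex functions}

Let $\U$ be the class of functions $u_0=|x|^2+p$ on $\R^4$, where $p$ is smooth and $20\Z^4$-periodic, $|p(0)|\le1$ and $D^2u_0\ge I$. Since $\partial_i^2p\ge-1$, periodicity gives $|\partial_ip|\le20$. Bronshtein's theorem on the period cube $\Omega=[0,20]^4$ therefore gives $\delta$-nets of $\U$, in the uniform distance on $\R^4$, of log-cardinality at most $C\delta^{-2}$.

For $u_0\in\U$, consider
\begin{equation}\label{flow}
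\partial_tu=\theta,\qquad \theta=\log\det D^2u,\qquad u(\cdot,0)=u_0.
\end{equation}
Cao \cite{cao} proved that on a compact K\"ahler manifold with metric $\omega$, for smooth $F$, the equation $\partial_t\phi=\log\det(\omega+\partial\bar\partial\phi)-\log\det\omega+F$ with $\phi(\cdot,0)=0$ has a unique smooth solution for all $t\ge0$ with $\omega+\partial\bar\partial\phi>0$. Apply this on $\mathbb C^4/(20\Z^4+i\Z^4)$ with $\omega=D^2u_0/4$ and $F=\log\det D^2u_0$. By uniqueness, $\phi$ does not depend on the imaginary parts. Thus $u=u_0+\phi$ solves \eqref{flow} for all $t\ge0$, with $D^2u>0$ and $u-|x|^2$ periodic.

We write $(u^{ij})=(D^2u)^{-1}$ and sum over repeated indices. Put
\[
D(t)=\int_\Omega e^{3\theta/4}\,u^{ij}\theta_i\theta_j\,dx .
\]

\begin{lemma}\label{lglobal}
Let $u,\tilde u$ be solutions starting in $\U$. Then:
\begin{itemize}
\item[(a)] $\theta\ge0$ and $\|u(\cdot,t)-\tilde u(\cdot,t)\|_\infty\le\|u_0-\tilde u_0\|_\infty$;
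\item[(b)] $\int_\Omega e^\theta dx=40^4$ and $\int_0^\infty D(t)\,dt\le C$;
\item[(c)] $\sigma:=u^{ia}u^{jb}u^{kc}u_{ijk}u_{abc}\le 8/t$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\partial_t\theta=u^{ij}\theta_{ij}$. The periodic function $u-\tilde u$ also solves a linear parabolic equation with no term of order zero. The maximum principle gives (a).

The map $\nabla u$ is a diffeomorphism that sends $\Omega$ onto a fundamental domain of $40\Z^4$. This gives the first part of (b). The cofactor matrix $e^\theta u^{ij}$ is divergence free, so
\[
\frac{d}{dt}\int_\Omega e^{3\theta/4}dx=\frac34\int_\Omega e^{-\theta/4}(e^\theta u^{ij})\theta_{ij}\,dx=\frac3{16}D(t).
\]
The integral on the left stays in $[0,40^4]$, which proves the second part.

For (c), let $L=\partial_t-u^{ij}\partial_i\partial_j$. At a given point, make a linear change of coordinates so that $D^2u=I$; this only adds a constant to $\theta$. Put $R_{ij}=u_{abi}u_{abj}$. Differentiating \eqref{flow} gives $Lu_{ij}=-R_{ij}$, $Lu^{ij}=-R_{ij}$ and
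\[
Lu_{ijk}=-u_{abij}u_{abk}-u_{abik}u_{abj}-u_{abjk}u_{abi}+2u_{abi}u_{bcj}u_{cak}.
\]
Put $X=u_{ijkl}u_{ija}u_{kla}$ and $Y=u_{ija}u_{kla}u_{ikb}u_{jlb}$. The product rule gives
\[
L\sigma=-3|R|^2+2(-3X+2Y)-2\big(|D^4u|^2-6X+3Y\big).
\]
The tensor $M_{ijkl}=u_{ija}u_{kla}+u_{ika}u_{jla}+u_{ila}u_{jka}$ satisfies $\langle D^4u,M\rangle=3X$ and $|M|^2=3|R|^2+6Y$. Hence
\[
L\sigma=-2\big|D^4u-\tfrac12M\big|^2-\tfrac32|R|^2+Y .
\]
By the Cauchy--Schwarz inequality, $Y\le|R|^2$ and $\sigma^2=(\operatorname{tr}R)^2\le4|R|^2$. So $L\sigma\le-\sigma^2/8$, and the maximum principle gives (c).
\end{proof}

For $x\in\R^4$ and $t>0$, define
\[
T=T_{x,t}=\sqrt t\,\big(D^2u(x,t)\big)^{-1/2},\qquad |z|_{x,t}=|T^{-1}z|,\qquad E_\rho(x,t)=x+TB_\rho .
\]
Note that $\det T=t^2e^{-\theta(x,t)/2}$. The normalized solution
\[
w(z,s)=\frac{u(x+Tz,ts)-u(x,t)-\langle\nabla u(x,t),Tz\rangle}{t}-(s-1)\theta(x,t)
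\]
satisfies $\partial_sw=\log\det D^2w$, $\nabla w(0,1)=0$ and $D^2w(0,1)=I$.

\begin{lemma}\label{llocal}
There is an absolute constant $r\in(0,1/2)$ with the following properties. On $Q=B_r\times[1-r^2,1]$ we have $I/4\le D^2w\le4I$, and each space-time derivative of $D^2w$ is bounded by a constant depending only on its order. Moreover,
\begin{equation}\label{ampl}
a(x,t)^2:=\|\partial_s^2w(\cdot,1)\|_{C^3(B_{r/2})}^2\le C\iint_Q|\nabla\partial_sw|^2\,dz\,ds .
\end{equation}
\end{lemma}

\begin{proof}
For $s\ge1/2$, Lemma \ref{lglobal}(c) says that $D^3w$ has norm at most $4$ in the metric $D^2w$. Fix such an $s$ and let $\ell(\lambda)$ be the length of $z$ in the metric $D^2w(\lambda z,s)$. Then $|\ell'|\le2\ell^2$. If $\ell(0)\le1/4$, it follows that $\ell\le2\ell(0)$ on $[0,1]$. Integrating the bound on $D^3w$ once more gives
\[
e^{-8\ell(0)}D^2w(0,s)\le D^2w(z,s)\le e^{8\ell(0)}D^2w(0,s).
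\]
Let $[s_0,1]$ be the largest subinterval of $[1/2,1]$ on which $I/2\le D^2w(0,s)\le2I$. For an absolute $r_0>0$ we then have $I/4\le D^2w\le4I$ on $B_{r_0}\times[s_0,1]$. On this set $|D^3w|\le C$, and $\partial_sw_k=w^{ij}w_{ijk}$ is bounded as well.

Compare $D^2w$ with difference quotients of $\nabla w$ of step $h\le r_0/2$. For $|z|\le r_0/2$ and $s,s'\in[s_0,1]$, this gives
\[
|D^2w(z,s)-D^2w(z,s')|\le C\big(h+|s-s'|/h\big).
\]
Taking $h=r_0|s-s'|^{1/2}/2$ bounds the left side by $C|s-s'|^{1/2}$. Hence $1-s_0\ge c$, and $D^2w$ is uniformly H\"older on a cylinder of absolute size. The bounded functions $w_k$ solve $\partial_sw_k=w^{ij}\partial_i\partial_jw_k$ there. Repeated use of the interior Schauder estimates \cite{lieberman} bounds all their derivatives on a smaller cylinder $Q$.

Finally, $V=\nabla\partial_sw$ solves the linear system
\[
\partial_sV_k=w^{ij}\partial_i\partial_jV_k+(\partial_kw^{ij})\,\partial_iV_j .
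\]
Its principal part is scalar and uniformly parabolic, and its coefficients have bounded derivatives of each order. Interior energy estimates and Sobolev's embedding give $\|V(\cdot,1)\|_{C^4(B_{r/2})}\le C\|V\|_{L^2(Q)}$. Since $\partial_s^2w=w^{ij}\partial_iV_j$, \eqref{ampl} follows.
\end{proof}

We fix this $r$ and record five consequences.

\medskip\noindent(F1) \emph{For $y\in E_r(x,t)$, the norms $|\cdot|_{x,t}$ and $|\cdot|_{y,t}$ differ by a factor at most $2$, and $|\theta(y,t)-\theta(x,t)|\le C$.} This restates the bounds on $D^2w$.

\medskip\noindent(F2) \emph{For $t\le\delta$, the norms $|\cdot|_{x,t}$ and $|\cdot|_{x,\delta}$ differ by a factor at most $(\delta/t)^C$.} Indeed, the bound on $\partial_sD^2w(0,1)$ gives $\big|t\,\partial_t\log|z|_{x,t}\big|\le C$.

\medskip\noindent(F3) \emph{We have $|t\,\partial_t\theta|\le C$ and}
\begin{equation}\label{taylor}
u_0=u(\cdot,t)-t\theta(\cdot,t)+\int_0^ts\,\partial_s\theta(\cdot,s)\,ds .
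\end{equation}
\emph{On $E_r(x,t)$, the function $u_0$ is within $Ct$ of an affine function. This ellipsoid has diameter at most $C\sqrt t$.} The first bound holds because $t\partial_t\theta(x,t)=\partial_s^2w(0,1)$. Identity \eqref{taylor} is an integration by parts, and with (F1) it gives the affine approximation. For $x\pm z\in E_r(x,t)$ we then have $|z|^2\le u_0(x+z)+u_0(x-z)-2u_0(x)\le Ct$.

\medskip\noindent(F4) \emph{If $\|u_0-\tilde u_0\|_\infty\le r^2t/32$, the norms defined by $u$ and $\tilde u$ at $(x,t)$ differ by a factor at most $6$.} Scale $z$ so that the larger of its two norms is $r$. The second difference of $u(\cdot,t)$ at $x$ with step $z$ lies between $t|z|_{x,t}^2/4$ and $4t|z|_{x,t}^2$, and likewise for $\tilde u$. By Lemma \ref{lglobal}(a), the two second differences differ by at most $r^2t/8$. So the smaller norm is at least $r/\sqrt{32}$.

\medskip\noindent(F5) \emph{The function $u(\cdot,1)-\theta(\cdot,1)$ has norm at most $C$ in $C^3(B_3)$.} The diameter bound gives $D^2u(x,1)\ge cI$. Also $e^{\theta(x,1)/2}\le C\int_{E_r(x,1)}e^\theta\le C$ by Lemma \ref{lglobal}(b). Thus $D^2u(x,1)\le CI$, and Lemma \ref{llocal} bounds its derivatives. The values of the function on $B_4$ are bounded by \eqref{taylor}, and the bound on its gradient follows.

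\subsection{Cells and their description}

For each $u_0\in\U$ and $0<t\le1$, fix a maximal family of points $x_c\in S$ such that the ellipsoids $E_{r/100}(x_c,t)$ are disjoint. We call its members the \emph{cells} at time $t$. We write $T_c$, $\theta_c$, $a_c$ and $E^c_\rho$ for the objects attached to $(x_c,t)$. A cell has \emph{type} $j\in\{0,1,\dots\}$ if $j\le\theta_c<j+1$.

\begin{lemma}\label{lcells}
The ellipsoids $E_{r/20}^c$ cover $S$, and no point lies in more than $C$ of the $E_r^c$. Moreover,
\begin{equation}\label{count}
\sum_ct^2e^{\theta_c/2}\le C
\end{equation}
and, with $\beta(t)^2=\int_{t/2}^tD(s)\,ds$,
\begin{equation}\label{square}
\sum_ct^2a_c^2\,e^{\theta_c/4}\le C\beta(t)^2,\qquad \int_0^1\beta(t)^2\,\frac{dt}t\le C .
\end{equation}
\end{lemma}

\begin{proof}
For $x\in S$, the ellipsoid $E_{r/100}(x,t)$ meets some $E^c_{r/100}$. By (F1), the norms at $x$ and $x_c$ differ by a factor at most $4$. Hence $x\in E^c_{r/20}$. If $y\in E^c_r$, then in the norm at $y$ the set $E^c_{r/100}$ contains a ball of radius $r/200$ centered within $2r$ of $y$. Comparing volumes bounds the overlap.

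By (F3), all the $E_r^c$ lie in a fixed bounded set. The integral of $e^\theta$ over $E_r^c$ is comparable to $t^2e^{\theta_c/2}$, so Lemma \ref{lglobal}(b) gives \eqref{count}. Changing variables in \eqref{ampl}, and using the bounds on $D^2w$ in $Q$, we get
\[
t^2a_c^2\,e^{\theta_c/4}\le C\int_{t/2}^t\int_{E_r^c}e^{3\theta/4}u^{ij}\theta_i\theta_j\,dx\,ds .
\]
Summing over the cells gives the first part of \eqref{square}. The second follows from Fubini's theorem and Lemma \ref{lglobal}(b).
\end{proof}

By \eqref{count}, there are at most $Ct^{-2}e^{-j/2}$ cells of type $j$. The next lemma describes them with a number of bits that exceeds this count only by a factor of order $1+j$. No factor $\log(1/t)$ is lost.

A \emph{frame} is a couple $(x',T')$ of a point and an invertible matrix. It \emph{matches} the cell $c$ if
\[
|T_c^{-1}(x'-x_c)|\le r/100,\qquad \|T_c^{-1}T'-I\|\le1/2 .
\]
In that case its ellipsoid $E'=x'+T'B_{r/4}$ satisfies $E^c_{r/10}\subset E'\subset E^c_{r/2}$.

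\begin{lemma}\label{lcode}
Let $0<t\le1$, and suppose that some $u_0\in\U$ has a cell of type $j$ at time $t$. There is a collection $\mathcal D(t,j)$ of finite sets of frames, with
\[
\log\big(2\operatorname{card}\mathcal D(t,j)\big)\le C(1+j)\,t^{-2}e^{-j/2},
\]
such that for every $u_0\in\U$ the cells of type $j$ at time $t$ are matched one to one by the frames of some member of $\mathcal D(t,j)$.
\end{lemma}

\begin{proof}
By \eqref{count}, $te^{j/4}\le C$. So $\delta=\min(1,te^{j/4})$ is comparable to $te^{j/4}$, and $\delta\ge t$. Take a net of $\U$ of mesh $r^2\delta/32$ and log-cardinality at most $C\delta^{-2}$. Given $u_0$, let $\tilde u_0$ be a nearest element of the net. It has at most $C\delta^{-2}$ cells at time $\delta$.

Let $c$ be a cell of $u_0$ at time $t$. Its center is covered by a cell $(\tilde x,\tilde T)$ of $\tilde u_0$ at time $\delta$. Write $x_c=\tilde x+\tilde Ty$ and $T_c=\tilde TA$. Then $|y|\le1$. By (F1), (F2) and (F4), both $\|A\|$ and $\|A^{-1}\|$ are at most $\Lambda=e^{C(1+j)}$. Round the entries of $y$ and $A$ to multiples of $r/(400\Lambda)$, obtaining $y'$ and $A'$. The frame $(\tilde x+\tilde Ty',\tilde TA')$ matches $c$.

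All these frames belong to a list that depends only on $(\tilde u_0,t,j)$. For a suitable integer $m$ comparable to $\delta^{-2}$, this list has at most $me^{C(1+j)}$ entries and there are at most $m$ cells of type $j$. The list has at most $(e\cdot e^{C(1+j)})^m$ subsets of size at most $m$. Let $\mathcal D(t,j)$ consist of these subsets, for all $\tilde u_0$ in the net.
\end{proof}

\subsection{The order of the process}

\begin{theorem}\label{thfield}
Let $d\ge1$ and $n\ge2$. For all points $x_1,\dots,x_n\in S$,
\begin{equation}\label{gauss}
\E\sup_{f\in\F}\Big|\frac1n\sum_{i=1}^ng_if(x_i)\Big|\le Cr_n .
\end{equation}
For every probability measure $P$ on $S$, $\E\|P_n-P\|_\F\le Cr_n$. For the uniform distribution, $\E\|P_n-P\|_\F\ge cr_n$.
\end{theorem}

\begin{proof}
The second assertion follows from \eqref{gauss} by symmetrization. For $d\ne4$, the bounds of Dudley and Bronshtein show that the left side of \eqref{gauss} is at most
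\[
C\inf_{0<\tau<1/2}\Big(\tau+n^{-1/2}\int_\tau^1\delta^{-d/4}d\delta\Big)\le Cr_n .
\]
In Steps 1 to 4, let $d=4$. Put
\[
\tau=n^{-1/2},\qquad \mu=\frac1n\sum_i\delta_{x_i},\qquad \xi=\frac1{\sqrt n}\sum_ig_i\delta_{x_i}.
\]
By separability it suffices to prove $\E\max_{f\in\F_0}|\xi f|\le C\sqrt{\log n}$ for each finite $\F_0\subset\F$.

\medskip\noindent\emph{Step 1: initial data adapted to the points.} We add to every $f$ one convex function $\varphi$, which will prevent the cells from having too much mass. By Brenier's theorem \cite{brenier}, there is a convex Lipschitz $\psi$ on $B_1$ whose gradient sends the uniform distribution on $B_1$ to $\mu$. Let $\varphi(x)=\max_{y\in B_1}(\langle x,y\rangle-\psi(y))$, normalized so that $\varphi(0)=0$. It is convex and $1$-Lipschitz. If $\nabla\psi(y)=x$, then $y\in\partial\varphi(x)$. Since $|B_1|>1$, we get $|\partial\varphi(x)|\ge\mu(\{x\})$ for every $x$.

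Extend each $f\in\F_0$ to a convex $1$-Lipschitz function on $\R^4$, and put
\[
U_f(x)=|x|^2+\max_{k\in20\Z^4}\Big[(f+\varphi)(x-k)-\tfrac12|x-k|^2\Big].
\]
Then $U_f-|x|^2$ is periodic and $U_f-|x|^2/2$ is convex. On $B_4$ the term $k=0$ is at least $-16$ and the others are at most $-96$. So $U_f=f+\varphi+|x|^2/2$ on $B_4$. In particular, $\partial U_f(x_i)$ contains a translate of $\partial\varphi(x_i)$. Subdifferentials at two distinct points meet in a null set, hence
\begin{equation}\label{dom}
\mu(A)\le|\partial U_f(A)|\quad\text{for every compact }A .
\end{equation}
Mollifying the periodic part gives $u_0^f\in\U$ with $\|u_0^f-U_f\|_\infty\le\tau$. We run the flow from $u_0^f$.

Let $\tau\le t\le1$ and let $c$ be a cell at time $t$. By (F3), $U_f$ is within $Ct$ of an affine function $\ell$ on $E_r^c$. Every subgradient $q$ of $U_f$ at a point of $E^c_{r/2}$ thus satisfies $|T_c(q-\nabla\ell)|\le Ct$. By \eqref{dom},
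\begin{equation}\label{mass}
\mu(E^c_{r/2})\le Ct^4/\det T_c=Ct^2e^{\theta_c/2}.
\end{equation}

\medskip\noindent\emph{Step 2: the noise on the cells.} For a frame $(x',T')$ with ellipsoid $E'$, let
\[
N(x',T')=\Big\|\frac1{\sqrt n}\sum_{i:\,x_i\in E'}g_i\,\delta_{T'^{-1}(x_i-x')}\Big\|_{H^{-3}(\R^4)} .
\]
All Dirac masses have the same finite norm in the Hilbert space $H^{-3}(\R^4)$. Therefore
\[
\E N(x',T')^2\le C\mu(E'),\qquad N(x',T')^2\le C\mu(E')\sum_{i:\,x_i\in E'}g_i^2 .
\]
Fix $t\in[\tau,1]$. Consider a member of $\mathcal D(t,j)$ that matches the cells of type $j$ of some $u_0^f$, and let $Z^2$ be the sum of $N^2$ over its frames. The bounded overlap gives $\E Z^2\le C$. With \eqref{mass}, it also shows that the seminorm $Z$ is a Lipschitz function of $(g_i)$, with squared Lipschitz constant at most $Ct^2e^{j/2}$.

Let $Z_{t,j}$ be the maximum of $Z$ over these members, or $0$ if type $j$ does not occur. Gaussian concentration, a union bound and Lemma \ref{lcode} give
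\begin{equation}\label{noise}
\E Z_{t,j}^2\le C+Ct^2e^{j/2}\log\big(2\operatorname{card}\mathcal D(t,j)\big)\le C(1+j).
\end{equation}

\medskip\noindent\emph{Step 3: one scale.} Fix $f$ and $t\in[\tau,1]$. Take a smooth $\chi$ equal to $1$ on $B_{r/20}$ and supported in $B_{r/10}$. Order the cells and set
\[
\chi_c(x)=\chi\big(T_c^{-1}(x-x_c)\big),\qquad \zeta_c=\chi_c\prod_{c'<c}(1-\chi_{c'}).
\]
Then $\sum_c\zeta_c=1$ on $S$. By (F1) and the bounded overlap, $\zeta_c(x_c+T_c\,\cdot)$ has $C^3$ norm at most $C$. In the same coordinates $t\partial_t\theta$ equals $\partial_s^2w(\cdot,1)$. So in the coordinates of a matching frame, $\zeta_c\,t\partial_t\theta$ has $H^3$ norm at most $Ca_c$, and it vanishes outside the ellipsoid of the frame.

Let $N_c$ be the value of $N$ at the frame assigned to $c$ by Lemma \ref{lcode}. The Cauchy--Schwarz inequality and \eqref{square} give
\[
|\xi(t\partial_t\theta)|\le C\sum_ca_cN_c
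\le C\,\frac{\beta(t)}t\Big(\sum_{j\ge0}e^{-j/4}Z_{t,j}^2\Big)^{1/2}.
\]
The last factor does not depend on $f$. Define $\Gamma(t)=\max_{f\in\F_0}t|\xi(t\partial_t\theta)|/\beta(t)$, with $0/0=0$. It is jointly measurable in $t$ and $(g_i)$. By \eqref{noise}, $\E\Gamma(t)^2\le C$ for $\tau\le t\le1$.

\medskip\noindent\emph{Step 4: summing the scales.} By (F3) and Step 1, on $S$ we have
\[
f=-\varphi-\tfrac12|x|^2+\big[u(\cdot,1)-\theta(\cdot,1)\big]+\int_\tau^1t\,\partial_t\theta\,dt+e_f,\qquad \|e_f\|_\infty\le C\tau .
\]
Apply $\xi$, take the maximum over $f$ and then the expectation. The first two terms are bounded and independent of $f$, so they contribute at most $C$. By (F5), the bracket contributes at most $C\,\E\|\xi\|_{H^{-3}}\le C$. The remainder contributes at most $C\tau\sqrt n=C$. For the integral, \eqref{square} gives, for every $f$,
\[
\int_\tau^1|\xi(t\partial_t\theta)|\,dt\le\int_\tau^1\beta(t)\Gamma(t)\frac{dt}t\le C\Big(\int_\tau^1\Gamma(t)^2\frac{dt}t\Big)^{1/2}.
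\]
The right side has expectation at most $C\sqrt{\log(1/\tau)}$. This proves \eqref{gauss}.

\medskip\noindent\emph{Step 5: the lower bound.} Let $P$ be uniform. For $d\le3$, use the first coordinate as $f$. For $d\ge4$, let $\mathcal H$ be the class of $\Z^d$-periodic $C^2$ functions with $|D^2h|\le1$ in the Hilbert--Schmidt norm. For $h\in\mathcal H$ we have $|\nabla h|\le\sqrt d$, so $(h+|x|^2/2)/(2\sqrt d)$ is convex and $1$-Lipschitz on $S$. Hence
\[
\sup_{h\in\mathcal H}|(P_n-P)h|\le4\sqrt d\,\|P_n-P\|_\F .
\]

For $d\ge5$, divide $S$ into $k^d$ equal cubes, with $k=\lceil(2n)^{1/d}\rceil$. At least half of them contain no observation. Placing a nonnegative bump of height $ck^{-2}$ in each of these gives $h\in\mathcal H$ with $(P-P_n)h\ge ck^{-2}$.

For $d=4$ we argue in the spirit of the Fourier approach to matching \cite{bole}. View $\nu=\sqrt n(P_n-P)$ as a measure on the torus, and let $N_*=\sup_{\mathcal H}|\nu h|$. By the Hahn--Banach theorem, $\nu=\partial_i\partial_jM_{ij}$ for a matrix of measures of total variation $N_*$. Let $\Phi$ be the product Fej\'er kernel with Fourier coefficients $\prod_i(1-|m_i|/k)_+$, where $k=\lceil n^{1/4}\rceil$. With $\Delta^{-1}$ the inverse Laplacian, put
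\[
y=\Delta^{-1}(\nu*\Phi)=\Delta^{-1}\partial_i\partial_j(M_{ij}*\Phi).
\]
The operators $\Delta^{-1}\partial_i\partial_j$ are of weak type $(1,1)$ by the Calder\'on--Zygmund theorem. So $(\int|y|^{1/2})^2\le CN_*$.

On the other hand, $y(x)=n^{-1/2}\sum_i\kappa(x-X_i)$, where $\kappa=\Delta^{-1}(\Phi-1)$ has mean zero. Its Fourier coefficients give $\|\kappa\|_2^2\ge c\log n$ and $\|\kappa\|_\infty\le Ck^2\le C\sqrt n$. Hence $\E y(x)^2=\|\kappa\|_2^2$ and
\[
\E y(x)^4\le3\|\kappa\|_2^4+n^{-1}\|\kappa\|_\infty^2\|\kappa\|_2^2\le C\|\kappa\|_2^4 .
\]
H\"older's inequality yields $\E|y(x)|^{1/2}\ge c(\log n)^{1/4}$. By Jensen's inequality, $\E N_*\ge c\sqrt{\log n}$.
\end{proof}

\section{Variation of an index between two dates}\label{sec3}

\subsection{All admissible indices together}

We use the duality theorem of Gozlan, Roberto, Samson and Tetali \cite{grst}. For probability measures $P,Q$ on $S$,
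\begin{equation}\label{dual}
\inf\E\big|X-\E(X'\mid X)\big|=\sup_{f\in\F}(Pf-Qf),
\end{equation}
where the infimum is over all couplings with $X\sim P$ and $X'\sim Q$.

\begin{theorem}\label{thupper}
Let $H$ be any law on $S\times S$ and let $n\ge2$. The variable
\[
D_n=\|P_n^{(1)}-P^{(1)}\|_\F+\|P_n^{(2)}-P^{(2)}\|_\F
\]
satisfies $|\Delta J_n-\Delta J|\le D_n$ for every admissible index $J$. There is a constant $C_d$ such that $\E D_n\le C_dr_n$ and, for $0<\alpha<1$,
\[
\PP\Big(D_n>C_dr_n+\sqrt{2d\log(1/\alpha)/n}\Big)\le\alpha .
\]
\end{theorem}

\begin{proof}
Given a coupling of $P$ and $Q$, let $P'$ be the law of $\E(X'\mid X)$. Jensen's inequality gives $P'\preceq Q$. By (L) and (T),
\[
J(P)\le J(P')+W_1(P,P')\le J(Q)+\E|X-\E(X'\mid X)| .
\]
By \eqref{dual} and symmetry, $|J(P)-J(Q)|\le\|P-Q\|_\F$. This proves the first assertion, and Theorem \ref{thfield} gives the second. Replacing one household changes $D_n$ by at most $2\sqrt d/n$, so the bounded differences inequality gives the third.
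\end{proof}

\subsection{An index for which the rate cannot be improved}

The lower bound in Theorem \ref{thfield} concerns the empirical measure and all convex functions at once. We now pass to an arbitrary estimator of one fixed index. The next lemma thins a set of linear forms so that their maximum becomes unpredictable from a small fraction of the coordinates.

\begin{lemma}\label{lthin}
For each $\kappa\ge1$ there is $\eta\in(0,1/4]$ with the following property. Let $K\subset\R^m$ be finite, with $b=\E\max_{v\in K}\langle\eps,v\rangle>0$. Assume that
\[
\E\max_{v\in K}\langle g,v\rangle\le\kappa b,\qquad \max_{v\in K}|v|\le b/100 .
\]
Let $G\subset\{-1,1\}^m$ have uniform probability at least $0.999$. Then there is a nonempty $K'\subset K$ such that the sets
\[
G_0=\Big\{\eps\in G:\max_{K'}\langle\eps,v\rangle\le\frac b4\Big\},\qquad
G_1=\Big\{\eps\in G:\max_{K'}\langle\eps,v\rangle\ge\frac b2\Big\}
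\]
cannot be distinguished in the following sense. Let $n\le\eta m$ and observe $Y=(i_a,\eps_{i_a})_{a\le n}$, where the $i_a$ are independent and uniform in $\{1,\dots,m\}$. Every test between $G_0$ and $G_1$, randomized or not, errs with probability at least $0.4$ at some $\eps\in G_0\cup G_1$.
\end{lemma}

\begin{proof}
Put $N_l=2^{2^l}$. Talagrand's majorizing measure theorem \cite{talagrand} gives nested partitions $\mathcal A_l$ of $K$, with at most $N_l$ blocks, such that
\[
\sum_{l\ge0}2^{l/2}\operatorname{diam}A_l(v)\le L\kappa b\qquad(v\in K).
\]
Here $L$ is absolute and $A_l(v)$ is the block containing $v$. Choose an integer $p\ge0$ such that $\delta=2^{-p}$ satisfies $\sqrt{8\delta}\,L\kappa\le1/8$. Set $\eta=\delta/4$ and $l_0=p+5$. We may assume that $\mathcal A_{l_1}$ consists of singletons for some $l_1>l_0$, and we stop at that level. It suffices to treat $n=\lfloor\eta m\rfloor$.

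Let $\eps$ be uniform and let $v_*(\eps)$ maximize $\langle\eps,v\rangle$ over $K$. Put $\pi(A)=\PP(v_*\in A)$ and $\pi_Y(A)=\PP(v_*\in A\mid Y)$. A given set of $k$ coordinates is entirely observed with probability at most $\eta^k$. Expand $\mathbf 1\{v_*\in A\}$ in the Walsh basis and apply Bonami's inequality \cite{bonami}, namely $\sum_I\eta^{|I|}\hat h(I)^2\le\|h\|_{1+\eta}^2$. This gives
\begin{equation}\label{hyper}
\E\,\pi_Y(A)^2\le\pi(A)^{2/(1+\eta)}\le\pi(A)^{2-2\eta}.
\end{equation}

\emph{The random subset.} Discard the blocks with $\pi(A)=0$. Write $A^-$ for the parent of $A$. Put $q(A)=1$ at levels $l<l_0$, and
\[
q(A)=\min\big(q(A^-),\,N_l^\delta\pi(A)\big)\qquad(A\in\mathcal A_l,\ l\ge l_0).
\]
Keep each block of level $l\ge l_0$ with probability $q(A)/q(A^-)$, independently of everything else, and keep all blocks of lower level. A block survives if it and all its ancestors are kept; this has probability $q(A)$. Let $K'$ be the set of surviving points, and put
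\[
Z_v=\mathbf 1\{v\in K'\}/q(\{v\}),\qquad \Lambda(Y)=\sum_vZ_v\,\pi_Y(\{v\}).
\]
For a fixed outcome of the thinning, define
\begin{gather*}
e_1=\E|\Lambda(Y)-1|,\qquad e_3=\PP(\eps\notin G_0),\\
e_2=\E\big[Z_{v_*}\mathbf 1\{\eps\notin G\text{ or }\langle\eps,v_*\rangle<b/2\}\big].
\end{gather*}
We bound their means over the thinning.

\emph{The term $e_1$.} We have $\E Z_v=1$ and $\E Z_vZ_{v'}=1/q(A)$, where $A$ is the last common block of $v$ and $v'$. Also, $1/q(A)-1$ is at most the sum of $1/(N_l^\delta\pi(A_l(v)))$ over their common blocks of level $l\ge l_0$. Hence, by \eqref{hyper} and H\"older's inequality,
\[
\E(\Lambda(Y)-1)^2\le\sum_{l\ge l_0}\sum_{A\in\mathcal A_l}\frac{\E\,\pi_Y(A)^2}{N_l^\delta\pi(A)}
\le\sum_{l\ge l_0}N_l^{2\eta-\delta}\le2^{-15}.
\]
So $e_1$ has mean less than $0.006$.

\emph{The term $e_2$.} By the Efron--Stein inequality, $\langle\eps,v_*\rangle$ has variance at most $2\max_K|v|^2$. By Chebyshev's inequality, $e_2$ has mean at most $0.001+0.0008$.

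\emph{The term $e_3$.} Choose a point $v_A$ in each block. Let $z_A=v_A$ at level $l_0$, and $z_A=v_A-v_{A^-}$ at higher levels. For $A\in\mathcal A_l$, Hoeffding's inequality gives
\[
\PP\big(\langle\eps,z_A\rangle>2\sqrt{\delta2^l}\,|z_A|\big)\le e^{-2\delta2^l}.
\]
The expected number of surviving blocks of level $l$ is at most $N_l^\delta$. So, outside an event of probability at most $\sum_{l\ge l_0}e^{-\delta2^l}\le2e^{-32}$, no surviving block exceeds its threshold. Summing along the chain of any $v\in K'$ then gives
\[
\langle\eps,v\rangle\le2\sqrt{32}\,b/100+\sqrt{8\delta}\,L\kappa b\le b/4 .
\]
Thus $e_3$ has mean at most $0.001+2e^{-32}$.

\emph{Conclusion.} Fix an outcome with $e_1+e_2+e_3\le0.01$. Then $K'$ is nonempty, since $e_1<1$. Suppose that a test decides for $G_1$ with probability $\phi(Y)$ and errs with probability less than $0.4$ throughout $G_0\cup G_1$. Then $\E\phi\le0.4+e_3$. If $Z_{v_*}>0$, $\eps\in G$ and $\langle\eps,v_*\rangle\ge b/2$, then $\eps\in G_1$. Since $\Lambda(Y)=\E(Z_{v_*}\mid Y)$, we get
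\[
\E(1-\phi)\le e_1+\E\big[Z_{v_*}(1-\phi)\big]\le e_1+e_2+0.4(1+e_1).
\]
Adding the two bounds gives $1\le0.82$, a contradiction.
\end{proof}

\begin{theorem}\label{thlower}
For each $d\ge1$ there are an admissible index $J^*$ and a constant $c>0$ with the following property. For every $n\ge2$ and every estimator $\hat\Delta_n$ based on $n$ households, there is a law $H$ on $S\times S$ such that
\[
\PP_H\big(|\hat\Delta_n-\Delta J^*|\ge c\,r_n\big)\ge0.4 .
\]
In particular, $\inf_{\hat\Delta_n}\sup_H\E_H|\hat\Delta_n-\Delta J^*|$ is of exact order $r_n$.
\end{theorem}

\begin{proof}
The last assertion follows from the first and Theorem \ref{thupper}. We take $X^{(1)}=0$, so that the problem is to estimate $J^*(P)$ from a sample of $P=P^{(2)}$. Let $M(P)$ be the mean of the first attribute. For $d\le3$, take $J^*=M$ and compare the Bernoulli laws with parameters $1/2\pm c/\sqrt n$. For small $c$, their $n$-fold products are within $0.2$ in total variation, which proves the claim. From now on $d\ge4$.

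\emph{One sample size.} Let $m=2^k$. For points $x_i^+,x_i^-\in S$, $i\le m$, write $v(f)=(f(x_i^+)-f(x_i^-))_{i\le m}$. By the lower bound in Theorem \ref{thfield} and symmetrization, the points can be chosen so that $\E\sup_{\F}|\langle\eps,v(f)\rangle|\ge cmr_m$. Hence there is a finite $K_k\subset v(\F)$, containing $0$, with
\[
b_k:=\E\max_{K_k}\langle\eps,v\rangle\ge cmr_m .
\]
By \eqref{gauss}, both $b_k$ and $\E\max_{K_k}\langle g,v\rangle$ are at most $Cmr_m$. Also $|v|\le\sqrt{dm}$ on $K_k$, while $\sqrt m\,r_m\to\infty$. So for $k\ge k_0$ we have $\sqrt{dm}\le b_k/100$, and Lemma \ref{lthin} applies with $\kappa$ and $\eta$ depending only on $d$.

Put $h_k=b_k/(12m)$. It is comparable to $r_{2^k}$, hence summable in $k$. Increasing $k_0$, choose disjoint intervals $[s_k-2h_k,s_k+2h_k]\subset[1/3,2/3]$ for $k\ge k_0$. Let $I_k=[s_k-h_k,s_k+h_k]$. Consider the populations
\[
P^k_\eps=\frac1{3m}\sum_{i=1}^m\delta_{x_i^{\eps_i}}+\frac23\,\delta_{y_k},
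\]
and let $\bar P^k$ be their average over $\eps$. The point $y_k\in S$ is chosen so that $M(\bar P^k)=s_k$. We have
\[
(P^k_\eps-\bar P^k)f=\langle\eps,v(f)\rangle/(6m).
\]
By Chebyshev's inequality, $G=\{\eps:M(P^k_\eps)\in I_k\}$ has probability at least $1-4m/b_k^2\ge0.999$. Let $K_k'$ be given by Lemma \ref{lthin}. Choose a finite $\F_k\subset\F$ with $v(\F_k)=K'_k$, and put
\[
J_k(P)=\max_{f\in\F_k}(P-\bar P^k)f .
\]

\emph{One index for all sample sizes.} Define
\[
J^*(P)=\frac12\sup_{k\ge k_0}\Big[\min\big(J_k(P),h_k\big)-\operatorname{dist}\big(M(P),I_k\big)\Big]_+ .
\]
Each $J_k$ is admissible. The mean $M$ satisfies (L), and $P\preceq Q$ implies $M(P)=M(Q)$. So $J^*$ is admissible. If $M(P)\in I_k$, then $\operatorname{dist}(M(P),I_l)\ge h_l$ for $l\ne k$, and only the $k$-th term can be positive. Therefore
\[
J^*(P^k_\eps)\le h_k/4\quad\text{on }G_0,\qquad J^*(P^k_\eps)=h_k/2\quad\text{on }G_1 .
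\]

Given $n$, take the least $k\ge k_0$ with $n\le\eta2^k$. Then $h_k\ge cr_n$. A sample of size $n$ from $P^k_\eps$ can be generated from $Y$ and independent randomness. Comparing an estimator of $J^*$ with $3h_k/8$ therefore defines a test between $G_0$ and $G_1$. By Lemma \ref{lthin}, at some $\eps$ the estimator has error at least $h_k/8$ with probability at least $0.4$.
\end{proof}

\section{Mutual influence of two indices}\label{sec4}

Following \cite{mlk}, compare a poverty index $J$ with an inequality index $I$ through the ratio $R=\Delta J/\Delta I$, estimated by $R_n=\Delta J_n/\Delta I_n$. Call the growth \emph{fair} for $(J,I)$ if $\Delta J\le0$ and $\Delta I\le0$.

\begin{corollary}
Let $H$ be any law on $S\times S$, $n\ge2$ and $0<\alpha<1$. Put $\rho_n=C_dr_n+\sqrt{2d\log(1/\alpha)/n}$. With probability at least $1-\alpha$, the following statements hold simultaneously for all admissible $J$ and $I$.
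\begin{itemize}
\item[(a)] If $\max(\Delta J_n,\Delta I_n)\le-\rho_n$, the growth is fair for $(J,I)$. If this maximum exceeds $\rho_n$, it is not.
\item[(b)] If $|\Delta I_n|>\rho_n$, then $\Delta I\ne0$ and
\[
|R_n-R|\le\frac{\rho_n(1+|R_n|)}{|\Delta I_n|-\rho_n}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
Work on the event $D_n\le\rho_n$ of Theorem \ref{thupper}. Part (a) is immediate. Part (b) follows from the identity
\[
(R_n-R)\,\Delta I=(\Delta J_n-\Delta J)-R_n(\Delta I_n-\Delta I).\qedhere
\]
\end{proof}

Since one event serves all admissible indices, $J$ and $I$ may be chosen after the data have been seen.

\section{Final Comments}\label{sec5}

Theorem \ref{thfield} has consequences outside welfare analysis. By \eqref{dual}, for every $P$ on $[0,1]^4$, the expected $W_1$ distance from $P_n$ to the set $\{P':P'\preceq P\}$ is at most $C\sqrt{(\log n)/n}$. Next, consider the regression $Y_i=f_0(x_i)+g_i$, with $f_0\in\F$ and any design in $[0,1]^4$. The least squares estimator $\hat f$ over $\F$ satisfies
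\[
\frac1n\sum_i(\hat f-f_0)(x_i)^2\le\frac2n\sum_ig_i(\hat f-f_0)(x_i).
\]
By \eqref{gauss}, its mean squared error at the design points is at most $C\sqrt{(\log n)/n}$.

The results concern bounded attributes, Lipschitz indices and worst-case orders. We have not computed the constants, and we prove no limit law for $d\ge4$. The index $J^*$ is constructed for the purpose. Particular indices, such as the mean difference, keep the rate $n^{-1/2}$ in every dimension. From four attributes on, that rate has to come from the formula of the index, because the two axioms no longer imply it.

\end{document}
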